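# Throughput Limits of Routing over Barycentric Spanners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based routing algorithms often replace the set of all loop-free paths by a barycentric spanner, a basis of paths in which every path has coefficients in $[-1,1]$. Allowing coefficients in $[-C,C]$ gives a $C$-spanner. We ask how much traffic the paths of the best spanner can carry when the link capacities are known. For directed networks with $m$ links, with cycles and unequal capacities allowed, we show that the worst-case $C$ needed to keep a constant fraction of the throughput is $\Theta(m)$. Below a constant multiple of $m$, every $C$-spanner may carry an arbitrarily small fraction, whereas some $m$-spanner always carries $1/20$. In acyclic networks with unit capacities and a single source-destination pair, some $1$-spanner attains the maximum flow. With general capacities, full throughput in an $n$-node acyclic network may require $C=\Omega(\log n)$, and a coefficient equal to the largest hop count suffices.

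## I. Introduction

A source that observes only end-to-end costs need not probe each of its exponentially many paths. Costs are additive, so it can probe a basis and interpolate. A barycentric spanner is a basis whose interpolation coefficients are small.

The Online Learning for Shortest path and Backpressure (OLSB) algorithm of Amar and Cohen [1] gives the spanner a second role. The source chooses among the spanner's paths by a queue-weighted index. The throughput benchmark, adapted from [4], is also a minimization over the spanner [1, Eq. (1)]. Estimation needs every path to be a *small signed* combination of the basis, while carrying traffic needs a large flow to be a *nonnegative* combination of it. This paper asks whether one basis can do both.

### A. Barycentric Spanners in Online Routing

Awerbuch and Kleinberg [2] introduced barycentric spanners into online routing. Their existence proof, like Auerbach's earlier one, maximizes a determinant. Liu and Zhao [3] use the spanner only for exploration and may exploit any path. Bhaskara, Mahabadi and Vakilian [5] give nearly tight size bounds for spanning sets with small coefficients in other norms. These works impose no capacity constraints on the selected set.

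### B. Path Bases and Flow Decompositions

In acyclic networks, path bases can be built from a spanning tree (see, e.g., [6]), and decompositions of a flow into few paths are well studied [7]. Danilov, Karzanov and Koshevoy [8] triangulate the cone of flows, which places every flow in the cone of some basis. Semi-oblivious routing [9] seeks small path sets with good throughput, but does not ask them to represent the other paths. We know of no earlier result that requires small coefficients and high throughput of the same basis.

### C. Main Results

Let $d\le m$ be the dimension spanned by the loop-free paths, and let $h$ be their largest hop count. We prove the following bounds on $C$.

| Network | Throughput target | Needed in the worst case | Always sufficient |
|---|---|---|---|
| Directed | fraction $1/20$ | $\Omega(m)$ | $d$ |
| Directed | full | $\Omega(m)$ | $hd$ |
| Acyclic | full | $\Omega(\log n)$ | $h$ |
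| Acyclic, unit capacities, one pair | full | $1$ | $1$ |

The first row is tight in order, and its lower bound holds for every positive target fraction. Adding a few paths to the basis does not remove the obstruction. For fixed $C$, keeping a constant fraction may require $\Omega(m)$ additional paths, while $d$ additional paths always give full throughput with $C=1$.

The lower bounds use unequal capacities, and the spanners in the upper bounds depend on the flow to be carried. All results concern traffic that stays on the selected paths. OLSB's hop-by-hop stage may leave those paths, so we make no claim that OLSB itself is unstable.

### D. Organization

Section II formulates the problem, and Section III describes the constructions. Section IV states the guarantees and the lower bounds. Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

## II. System Model and Problem Statement

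Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ links, with parallel links allowed. Fix a source $s$ and a destination $t$. We ignore links into $s$ and out of $t$, and call the other nodes *internal*. When $G$ is acyclic, we assume that every node and link lies on an $s$–$t$ path.

Let $\mathcal P$ be the set of loop-free $s$–$t$ paths, viewed as vectors in $\{0,1\}^E$, and let $d=\dim\operatorname{span}\mathcal P$. A set $\mathcal M\subseteq\mathcal P$ is *$C$-spanning* if every path is a linear combination of $\mathcal M$ with coefficients in $[-C,C]$. It is a *$C$-spanner* if also $|\mathcal M|=d$.

A *link flow* is a vector $f\ge0$ that is conserved at internal nodes and has acyclic support. Its value $|f|$ is the total flow leaving $s$. The set $\mathcal M$ *carries a fraction $\alpha$ of $f$* if some weights $w_P\ge0$ satisfy
$$\sum_{P\in\mathcal M}w_PP\le f,\qquad \sum_{P\in\mathcal M}w_P\ge\alpha|f|.$$

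Given link capacities $c$, the *throughput* $\tau(\mathcal M)$ is the largest $\sum_{P\in\mathcal M} w_P$ subject to $w\ge0$ and $\sum_{P\in\mathcal M} w_PP\le c$. The maximum flow value is $\tau^*=\tau(\mathcal P)$. The problem is to compare $\tau^*$ with the largest throughput of a $C$-spanner.

## III. Constructing a Spanner from a Flow

For a nonzero link flow $f$, we first select paths to carry the traffic, by the method of Subsection A or B, and then complete them to a basis. Subsection D gives a direct construction for link-disjoint paths.

### A. Selecting Paths with Private Links

This method uses power-of-two rounding, as in the unsplittable flow literature [10], followed by random deletion.

1. **Split.** For integers $\nu$, put $E_\nu=\{e:f_e>2^{\nu-1}\}$. Start at a level with $E_{\nu+1}=\emptyset$ and move down until $E_\nu$ is the support of $f$. At each level, let $f^\nu$ be a link flow of maximum value supported on $E_\nu$ and bounded by $f-\sum_{\nu'>\nu}f^{\nu'}$.
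2. **Round.** Independently at each level, draw an integer link flow $g^\nu$ with mean $2^{-\nu}f^\nu$, lying between the floor and the ceiling of that mean on every link. This is possible because flow polytopes with integer bounds are integral [13]. Decompose $g^\nu$ into unit paths. Give each such path $P$ weight $w_P=2^\nu$, and let $e_P$ be its first link outside $E_{\nu+1}$.
3. **Thin.** Mark each path independently with probability $1/2$. Keep a marked path unless it contains $e_P$ for another marked path $P$.

### B. Selecting Paths by Interval Splitting

This is the decomposition of [8]. Our addition is a bound on its coefficients.

Let $H$ be an acyclic subnetwork that is a union of $s$–$t$ paths. Order the incoming links and the outgoing links at every node. For $x\in\mathbb R^E$, let $O_e(x)$ be the sum of $x$ over the outgoing links of $H$ that precede $e$ at its tail. Define $I_e(x)$ in the same way, using the incoming links at the head of $e$.

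Let $g$ be a link flow that is positive exactly on $H$. Each *tag* $\xi\in[0,|g|)$ starts at $s$ in position $\xi$. A tag in position $y$ takes the outgoing link $e$ with $O_e(g)\le y<O_e(g)+g_e$, and arrives in position $y-O_e(g)+I_e(g)$. The weight $w_P(g)$ is the measure of the set of tags that follow $P$.

### C. Completion to a Basis

Given linearly independent paths $\mathcal F$, choose a basis of paths that contains $\mathcal F$ and has the largest absolute determinant among such bases. This is the argument of [2] with part of the basis held fixed.

### D. Link-Disjoint Paths in an Acyclic Network

Suppose $G$ is acyclic and link-disjoint $s$–$t$ paths are given. Call these paths *lines*, and call their links *line links*.

Set $W(t)=0$, and set $\omega(e)=0$ for links into $t$. Process each internal node $v$ in reverse topological order.

1. Choose an outgoing link $\mathrm{out}(v)$ that maximizes $\omega(e)+W(\mathrm{head}(e))$. Let $W(v)$ be the maximum.
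2. If $\mathrm{out}(v)$ is a line link, let $\mathrm{in}(v)$ be its predecessor on its line. Otherwise let $\mathrm{in}(v)$ be any link into $v$, choosing a line link if there is one.
3. Set $\omega(\mathrm{in}(v))=0$. Give the other links into $v$ weight $1$ if they are line links and $2$ otherwise.
4. For each link $e$ out of $v$, let $\mathrm{pred}(e)$ be its predecessor on its line if $e$ is a line link, and $\mathrm{in}(v)$ otherwise.

Call a link *free* if it is not $\mathrm{out}(v)$ for any internal $v$. For a free link $e$, form the path $P_e$ by following $\mathrm{pred}$ from $e$ back to $s$, and $\mathrm{out}$ from the head of $e$ to $t$. Output all the paths $P_e$.

### E. Complexity

Given the lines, Subsection D computes its pointers in $O(m)$ time and lists the paths in a further $O(dh)$ time. We use the other constructions only as existence proofs. With cycles, even deciding whether a link lies on a loop-free $s$–$t$ path is NP-complete [11].

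## IV. Performance Analysis

We begin with the limitation in general directed networks.

**Theorem 1.** *There is an absolute constant $a$ with the following property. For all integers $r\ge3$, $k\ge1$ and every $\varepsilon\in(0,1)$, there is a directed network with $m\le ark$ links, capacities in $\{1,\varepsilon/m\}$, and $\tau^*\ge k$, in which*
$$\tau(\mathcal M)\le j+\varepsilon$$
*for every $C$-spanning set $\mathcal M$ with $C<r$ and $|\mathcal M|=d+j$.*

Taking $k=1$ and $j=0$, every $C$-spanner with $C<m/a$ has throughput at most $\varepsilon\tau^*$. Taking $r$ fixed and $k$ large, a constant fraction of $\tau^*$ requires $j=\Omega(m)$. The next theorem matches both conclusions in order.

**Theorem 2.** *Let $f$ be a link flow in any directed network.*

- *(a) Some $d$-spanner carries a fraction $1/20$ of $f$.*
- *(b) Some $hd$-spanner carries all of $f$.*
- *(c) If the network is acyclic, some $h$-spanner carries all of $f$.*
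- *(d) Some $1$-spanning set of at most $2d$ paths carries all of $f$.*

No link load exceeds $f$ in these statements. They therefore extend to several source-destination pairs under any interference model whose feasible link-rate vectors form a downward-closed set. For a rate vector $\lambda$ in the capacity region, apply the theorem to each pair's link flow, with that pair's $d$ and $h$. The resulting sets support $\lambda/20$ in case (a) and $\lambda$ in the other cases.

In acyclic networks with unit capacities, nothing has to be lost.

**Theorem 3.** *In an acyclic network, the construction of Section III-D extends any link-disjoint $s$–$t$ paths to a basis in which every path has coefficients in $\{-1,0,1\}$. In particular, with unit capacities some $1$-spanner has throughput $\tau^*$.*

Acyclicity alone does not give this conclusion, even if a larger constant is allowed.

**Theorem 4.** *For every integer $C\ge1$, there is an acyclic network with $2^{O(C)}$ nodes and positive capacities in which every $C$-spanner has throughput strictly below $\tau^*$.*

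The proofs are in the Appendix.

## V. Examples

**The choice of spanner matters.** Join $s$ to a relay, and the relay to $t$, by $k\ge2$ parallel unit links each. Write $(i,j)$ for the path using link $i$ and then link $j$. The paths $(i,1)$ and $(1,j)$ form a $1$-spanner, since $(i,j)=(i,1)+(1,j)-(1,1)$. Its throughput is $2$. With lines $(i,i)$, Section III-D instead gives the paths $(i,1)$ and $(i,i)$, up to relabeling. Their throughput is $k$.

**The cheapest path can lie outside every spanner.** For $k=1$, the proof of Theorem 1 gives a path $P_0$ that belongs to no $C$-spanner with $C<r$. Give its links mean cost zero and all other links positive mean cost. The minimum cost over the spanner then exceeds the minimum over all paths, however the spanner is chosen.

## VI. Conclusion

In general directed networks, one basis cannot always provide both small coefficients and high throughput. The worst-case coefficient needed to keep a small constant fraction of the throughput is linear in the number of links. A designer can avoid the conflict by keeping up to $2d$ paths, and for fixed coefficients linearly many additional paths can be necessary. For one pair in an acyclic unit-capacity network, a single exact spanner suffices.

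For full throughput, our bounds leave gaps between $\Omega(m)$ and $hd$ in general networks, and between $\Omega(\log n)$ and $h$ in acyclic ones. We also leave open the best coefficient for unit-capacity networks with cycles.

## VII. Appendix

For a basis containing $P$, let $\phi_P(x)$ denote the coefficient of $P$ in the expansion of $x$.

### A. Proof of Theorem 1

We build a network in which the unique dependency within a certain family of paths gives one path a coefficient $r$ times as large as the others. Encoding a $0/1$ system in a routing polytope is in the spirit of [12]. The switch in Step 3 is that of Fortune, Hopcroft and Wyllie [11].

**Step 1: A system with one affine dependency.** Consider $0/1$ variables $u_i,v_i,u'_i,v'_i$, with $i\in\mathbb Z_r$. Put $T=\sum_i u_i$, and require for all $i$ that
$$\begin{aligned}
&T=\textstyle\sum_l v_l\le1,\qquad \sum_l u'_l\le1,\\
&u_i+v'_i=v_i+u'_i\le1,\\
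&u_i\le v_{i-1}+v_i\le1,\\
&u'_i\le u_i+(1-T)\le1.
\end{aligned}\tag{1}$$

Write $\mathbf e_i$ for a unit vector. The following points $(u,v,u',v')$ satisfy (1):
$$0,\qquad A_i=(\mathbf e_i,\mathbf e_i,0,0),\qquad A'_i=(0,0,\mathbf e_i,\mathbf e_i),\qquad B_i=(\mathbf e_i,\mathbf e_{i-1},\mathbf e_i,\mathbf e_{i-1}).$$

There are no other solutions. If $T=0$, then $u=v=0$ and $u'=v'$, which gives $0$ or some $A'_i$. If $u=\mathbf e_i$, then $v\in\{\mathbf e_i,\mathbf e_{i-1}\}$ and $u'\le\mathbf e_i$. The second line of (1) then forces $A_i$ in the first case and $B_i$ in the second.

Suppose $\sum_i(\alpha_iA_i+\alpha'_iA'_i+\beta_iB_i)=0$. The coordinates give $\alpha_i=\alpha'_i=-\beta_i=-\beta_{i+1}$. So, up to scaling, the $3r+1$ solutions have exactly one affine dependency. Its coefficients are $1$ on each $A_i$ and $A'_i$, $-1$ on each $B_i$, and $-r$ on the point $0$.

We rewrite (1) as $O(r)$ constraints of the form "exactly one of three literals is true", where a literal is $z$ or $\bar z=1-z$. The equation $z=x+y$ is the constraint on $x,y,\bar z$. Long sums are accumulated one term at a time, and equal sums receive the same variable. An inequality $x\le z$ becomes $z=x+y$ with a new variable $y$. Every new variable is an affine function of the original ones, so the solutions and their dependency are unchanged.

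**Step 2: An acyclic network with forbidden pairs.** Form $G_0$ by joining the following stages in series.

- For each variable $z$, take two parallel links labeled $z$ and $\bar z$.
- For each constraint and each of its three cyclic orderings $(\ell_1,\ell_2,\ell_3)$, take a *bridge* from node $1$ to node $4$. Its links $13,12,24,34,23$ have labels $\ell_1,\bar\ell_1,\ell_2,\bar\ell_2,\ell_3$, respectively.

Pair every bridge link labeled $\ell$ with the variable-stage link labeled $\bar\ell$. Call a path through $G_0$ *consistent* if it never contains both links of a pair.

A consistent path chooses an assignment in the variable stages, and uses only bridge links with true labels. A bridge can be crossed in this way exactly when at least one of its three literals is true and $\ell_1,\ell_2$ are not both true. All three bridges of a constraint can therefore be crossed exactly when the constraint holds. In that case the true links of each bridge form one route: $134$, $124$ or $1234$, according as $\ell_1$, $\ell_2$ or $\ell_3$ is true.

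Thus consistent paths correspond bijectively to solutions. Each uses precisely the links with true labels, and hence exactly one link of every pair.

**Step 3: Enforcing the pairs by loop-freeness.** Number the pairs $1,\dots,S$, where $S=O(r)$. Take nodes $x_0,\dots,x_S$ and $y_0,\dots,y_S$. Put $s=x_0$ and $t=y_0$, and identify $x_S,y_S$ with the first and last nodes of $G_0$.

For pair $l$, add six new nodes $p_\sigma,q_\sigma,o_\sigma$, $\sigma\in\{0,1\}$, and the links
$$x_{l-1}\to p_\sigma\to q_\sigma\to x_l,\qquad y_l\to o_\sigma\to p_{1-\sigma}\to y_{l-1},\qquad q_\sigma\to o_\sigma .$$
Call $q_\sigma\to o_\sigma$ *lane $\sigma$*. Subdivide the two links of pair $l$ so that one passes through lane $0$ and the other through lane $1$. A link in several pairs passes through its lanes one after another, with a connecting link between successive lanes.

Call the links of the subdivided $G_0$ that are not lanes *outer*. Call a loop-free $s$–$t$ path *deep* if it contains an outer link.

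We claim that a deep path contains, for each $l$ and some state $\sigma=\sigma_l$, the segments
$$x_{l-1}p_\sigma q_\sigma x_l\qquad\text{and}\qquad y_l\,o_\sigma p_{1-\sigma}y_{l-1}.\tag{2}$$
Assume this for the earlier pairs. The remaining middle part runs from $x_{l-1}$ to $y_{l-1}$ and contains an outer link.

- Its second node is some $p_\sigma$. Its second-to-last node is $p_{1-\sigma}$, since otherwise it would be just $x_{l-1}p_\sigma y_{l-1}$.
- The node after $p_\sigma$ must therefore be $q_\sigma$, and the node before $p_{1-\sigma}$ must be $o_\sigma$.
- It cannot use $q_\sigma\to o_\sigma$, since it would then contain no outer link. The only other link out of $q_\sigma$ goes to $x_l$, and the only other link into $o_\sigma$ comes from $y_l$.

This proves (2).

The part from $x_S$ to $y_S$ must avoid the nodes already used in (2). It therefore stays in the subdivided $G_0$ and avoids lane $\sigma_l$ of each pair, so it is consistent. Conversely, a consistent path uses exactly one lane of each pair. This determines every $\sigma_l$ and gives a unique deep path.

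Deep paths thus correspond bijectively to solutions. On deep paths, the indicator of each link is a literal, so the incidence vector is an affine function of the solution. Using the same names for the paths, and $P_0$ for the solution $0$, we get
$$\sum_i(A_i+A'_i-B_i)=rP_0.\tag{3}$$
Every literal, including both $z$ and $\bar z$, is the indicator of an outer link. Hence, even after restriction to the outer links, the only linear dependencies among deep paths are the multiples of (3).

**Step 4: Capacities.** Take $k$ copies of this network that share only $s$ and $t$. Give capacity $1$ to the links of the $k$ copies of $P_0$, and $\varepsilon/m$ to all other links. Then $m=O(rk)$ and $\tau^*\ge k$.

Let $\mathcal M$ be $C$-spanning with $C<r$. Suppose it omits a deep path $Q\ne P_0$ of some copy. Restrict any representation of $Q$ to the outer links of that copy. All paths other than the deep paths of that copy vanish there, so we obtain a nonzero multiple of (3). The coefficient of $P_0$ in the representation is then $\pm r$, a contradiction.

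So $\mathcal M$ contains every $A_i,A'_i,B_i$ of every copy. By (3), deleting all copies of $P_0$ from $\mathcal M$ leaves a spanning set, which has at least $d$ elements. Hence $\mathcal M$ contains at most $j$ copies of $P_0$, each carrying at most $1$. Every other path uses a link of capacity $\varepsilon/m$, so the other paths together carry at most $\varepsilon$. ∎

### B. Proof of Theorem 2

**Lemma 1.** *Let $\mathcal F\subseteq\mathcal P$ be nonempty. Suppose linear forms $\psi_P$, $P\in\mathcal F$, satisfy $\psi_P(Q)=\mathbf 1\{P=Q\}$ for $Q\in\mathcal F$, and $|\psi_P(x)|\le K$ for $x\in\mathcal P$. Then the completion of Section III-C is a $Kd$-spanner.*

*Proof.* The hypotheses imply that $\mathcal F$ is independent and $K\ge1$. Let $\mathcal B$ be the completion, and let $x\in\mathcal P$. Replacing $Q\in\mathcal B\setminus\mathcal F$ by $x$ multiplies the determinant by $\phi_Q(x)$, so $|\phi_Q(x)|\le1$. For $P\in\mathcal F$, applying $\psi_P$ to the expansion of $x$ gives
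$$\phi_P(x)=\psi_P(x)-\sum_{Q\in\mathcal B\setminus\mathcal F}\phi_Q(x)\psi_P(Q).$$
The right side has at most $d$ terms, each of absolute value at most $K$. ∎

We may assume $f\neq0$.

**Part (a).** Use Section III-A. By maximality, the remainder after level $\nu$ has no $s$–$t$ path of positive links inside $E_\nu$. This has two consequences. First, $\sum_\nu f^\nu=f$. Second, every path in the support of $f^\nu$ has a link outside $E_{\nu+1}$. Thus $e_P$ exists, and $f_{e_P}\le w_P$.

Before thinning, the expected total weight is $|f|$. In every outcome, the load on a link $e$ is at most
$$\sum_{\nu:\,e\in E_\nu}(f^\nu_e+2^\nu)\le f_e+\sum_{\nu:\,2^\nu<2f_e}2^\nu\le5f_e.\tag{4}$$

Let $P$ have level $\nu$. No higher level uses $e_P$. No other path of level $\nu$ uses it, because $g^\nu_{e_P}\le1$. Conditionally on level $\nu$, the lower levels put expected weight at most $f_{e_P}\le w_P$ on it. Therefore
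$$\mathbb E\sum_P\ \sum_{Q\ne P:\ e_P\in Q}w_Q\le\mathbb E\sum_Pw_P=|f|.$$

Any two paths are both marked with probability $1/4$. The expected kept weight is thus at least $|f|/2-|f|/4=|f|/4$. Fix an outcome attaining this value and divide its weights by $5$. By (4), the kept paths carry a fraction $1/20$ of $f$.

Each kept path $P$ is the only kept path through $e_P$. Apply Lemma 1 with $\psi_P(x)=x_{e_P}$ and $K=1$.

**Parts (b) and (c).** Use Section III-B. For (b), let $H$ be the support of $f$. For (c), let $H=G$. Write $m_H,n_H$ for its numbers of links and nodes. The space $Z$ of vectors on $H$ conserved at internal nodes has dimension $m_H-n_H+2$.

By induction in topological order, each position at a node is occupied by exactly one tag, and the tags using a link $e$ have measure $g_e$. Hence $\sum_Pw_P(g)P=g$.

For $P=(e_1,\dots,e_q)$, define the linear forms
$$L_i=O_{e_1}+\sum_{l=2}^{i}(O_{e_l}-I_{e_{l-1}}).$$
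The tags following $P$ form the interval
$$\bigcap_{i=1}^q\,\big[L_i(g),\,L_i(g)+g_{e_i}\big).\tag{5}$$

Consider a boundary between two consecutive nonempty intervals of this form. At the node where the two paths first diverge, the boundary tag has position $O_e(g)$ for an outgoing link $e$ that is not first in the order. Each such link accounts for at most one boundary. So the set $\mathcal F$ of paths with positive weight satisfies
$$|\mathcal F|\le1+\sum_{v\ne t}(\mathrm{outdeg}_H(v)-1)=m_H-n_H+2 .$$

Call $g$ *generic* if any two endpoint forms in (5) that differ on $Z$ take different values at $g$. Near a generic $g$, the set $\mathcal F$ is constant. Each of its weights is given there by a fixed linear form
$$\psi_P(x)=x_{e_i}+L_i(x)-L_{i'}(x)$$
for some $i,i'$. The identity $x=\sum_{P\in\mathcal F}\psi_P(x)P$ holds on an open subset of $Z$, and hence on all of $Z$. Since $|\mathcal F|\le\dim Z$, the set $\mathcal F$ is a basis of $Z$, with coefficient forms $\psi_P$.

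A loop-free path $x$ of $G$ enters and leaves each node at most once, so $|O_{e_l}(x)-I_{e_{l-1}}(x)|\le1$. The difference $L_i-L_{i'}$ has at most $h-1$ such terms. Therefore $|\psi_P(x)|\le h$.

Approximate $f$ by generic flows that are positive on $H$. There are finitely many possible pairs $(\mathcal F,\psi)$, so one occurs infinitely often. For that pair, $\psi_P(f)\ge0$ for all $P\in\mathcal F$, so $\mathcal F$ carries all of $f$. If $H=G$, this proves (c). In general, Lemma 1 with $K=h$ proves (b).

**Part (d).** By Carathéodory's theorem, $f$ is a nonnegative combination of at most $d$ paths. Add a basis of largest absolute determinant, which is a $1$-spanner. ∎

### C. Proof of Theorem 3

Every link out of $s$ is free. For a free link $e$ not leaving $s$, define its *parent* to be the nearest free link before it on $P_e$. The free links of $P_e$ are then exactly $e$ and its ancestors. Consequently, the forms
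$$\psi_e(x)=x_e-\sum_{e'\text{ a child of }e}x_{e'}\tag{6}$$
satisfy $\psi_e(P_{e'})=\mathbf 1\{e=e'\}$. A conserved vector is determined by its values on the free links. So the paths $P_e$ form a basis with coefficient forms (6). Each line belongs to this basis, since it equals $P_e$ for its last free link $e$.

It remains to show that no path contains two children of the same link $e$. Suppose a path contains a child $a$ and later a child $b$, with tails $u$ and $v$. Let $R$ be its portion from $u$ to $v$, which begins with $a$.

Write $e=e_0,e_1,\dots,e_q=\mathrm{pred}(b)$ for the part of $P_b$ from $e$ to $v$. The links $e_1,\dots,e_q$ are not free, so they follow $\mathrm{out}$ from the head of $e$. The same holds for the corresponding part of $P_a$. Since $u$ precedes $v$, there is $i<q$ with
$$\mathrm{pred}(a)=e_i=\mathrm{pred}(e_{i+1}),\qquad a\ne e_{i+1}.\tag{7}$$

The construction ensures $\mathrm{pred}(\mathrm{out}(w))=\mathrm{in}(w)$ at every internal node $w$. Hence $e_l=\mathrm{in}(\mathrm{head}(e_l))$ and $\omega(e_l)=0$ for $l<q$. By the definition of $W$,
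$$\sum_{e'\in R}\omega(e')\le W(u)-W(v)=\omega(e_q).\tag{8}$$

If $b$ is not a line link, then $e_q=\mathrm{in}(v)$. By (8), every link of $R$ has weight zero, and so is the $\mathrm{in}$ link of its head. Tracing backward from $v$ gives $R=(e_{i+1},\dots,e_q)$, contradicting (7).

If $b$ is a line link, then so are $e_q,\dots,e_0$, and $\omega(e_q)\le1$. By (8), each link of $R$ is a line link or the $\mathrm{in}$ link of its head. At an internal node on a line, the $\mathrm{in}$ link is a line link. Tracing backward from $v$ shows that all links of $R$ are line links. Now $a$ and $e_{i+1}$ are distinct line links with the same predecessor, which contradicts the disjointness of the lines.

Thus (6) takes values in $\{-1,0,1\}$ on every path. With unit capacities, Menger's theorem provides $\tau^*$ lines. ∎

### D. Proof of Theorem 4

We choose a flow that forces some coefficient form to distinguish many neighboring nodes of a tree. We then add up these differences along two paths.

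**Step 1: The network.** Put $N=25C$ and $J=20N$. Take a complete binary tree of height $J$ with root $\rho$. Each leaf is a network node. Each non-leaf $v$ gives three network nodes $\mu_v,o_v,z_v$.

Define lists recursively. A leaf has the list $\Lambda(v)=(v)$. For $v$ with children $v',v''$, the list $\Lambda(v)$ consists of $\Lambda(v')$, then $\Lambda(v'')$, then the *block*
$$(o_{v'},z_{v'},o_{v''},z_{v''},\mu_v).$$
When the children are leaves, the block is just $(\mu_v)$. Order all network nodes as $s,\Lambda(\rho),o_\rho,z_\rho,t$. There are fewer than $2^{J+2}$ of them.

The subnetwork $H$ has the following links, all directed forward in this order:

- a path from $s$ through all leaves;
- a path through all nodes $z_v$ to $t$;
- the links $\mu_v\to o_v\to z_v$, and $o_\rho\to t$;
- for each child $v$ of $p$, an *upward link* into $\mu_p$, starting at $v$ if $v$ is a leaf and at $o_v$ otherwise.

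Obtain $G$ by also joining consecutive nodes of the order wherever they are not yet joined.

An $s$–$t$ path of $H$ is specified by a leaf $i$ and an *exit*. The exit is either a proper ancestor $v$ of $i$, meaning the link $o_v\to z_v$, or the symbol $*$, meaning $o_\rho\to t$. Write these paths as $(i,v)$ and $(i,*)$.

**Step 2: The flow.** Put $R_l=(3/2)^l$. There are at most $\binom{2J+N}{N}\le(41\mathrm e)^N<112^N$ signed sums of at most $N$ terms from $R_0,\dots,R_{J-1}$, with repetition allowed. Since $4\cdot112^N<2R_{J-1}$, some $\theta\in(0,2R_{J-1})$ is at distance greater than $2$ from all these sums.

Send $R_l$ on each upward link from height $l$, and send $\theta$ on $o_\rho\to t$. Conservation determines a positive flow on $H$. Each leaf supplies $1$. An exit at height $0<l<J$ demands $R_{l-1}/2$, exit $\rho$ demands $2R_{J-1}-\theta$, and exit $*$ demands $\theta$.

Perturb the supplies and demands by at most $1/2$ in total, keeping the flow conserved and positive. Choose the perturbation so that no nonempty proper set of leaves and exits has equal supply and demand. Call the resulting flow $f$.

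Give $H$ the capacities $f$, and for now give the other links capacity zero. Suppose a $C$-spanner has throughput $|f|$. Its load is exactly $f$, because an acyclic network has no nonzero link flow of value zero.

**Step 3: A coloring with many changes.** View the basis paths of positive weight as edges of a bipartite graph between leaves and exits. Each component has equal supply and demand, so this graph is connected. Choose an edge $P$ on a simple path from $\rho$ to $*$ in it. Extend $\phi=\phi_P$ linearly to $\mathbb R^E$.

The vector $(i,v)-(i,*)$ does not depend on $i$. Hence $\phi(i,v)=a_i-b_v$ for suitable numbers $a_i,b_v$, with $b_*=0$. This difference is $1$ on $P$ and $0$ on every other edge of the bipartite graph. Deleting $P$ therefore leaves two components, separating $\rho$ from $*$. The numbers $a_i,b_v$ are constant on each component, and the two constants differ by $1$.

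Color the nodes of the binary tree by their components. Call a tree edge a *change* if its ends have different colors.

In the component of $\rho$, supply minus demand equals $\pm w_P$, and $w_P\le3/2$. With the unperturbed values, its absolute value is therefore at most $2$. By conservation, this unperturbed difference equals $\theta$ plus one term $\pm R_l$ for each change. The choice of $\theta$ implies that **there are more than $N$ changes**.

**Step 4: Small coefficients allow few changes.** Call an interval of the node order a *window* if two paths between its endpoints have $\phi$-values differing by $1$. Given $q$ disjoint windows, choose the larger alternative in all of them, or the smaller in all of them, and fill the gaps with consecutive links. This gives two $s$–$t$ paths whose values differ by $q$. Hence $q\le2C$.

Call a tree node *mixed* if the leaves below it have both colors. There are two sources of windows.

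- If $p$ is mixed, take leaves $i$ before $i'$ below it with different colors. The paths $(i,*)$ and $(i',*)$ differ only between $i$ and $\mu_p$. This gives a window inside $\Lambda(p)$.
- If a non-leaf $v$ and its parent $p$ have different colors, take a leaf $i$ below $v$. The paths $(i,v)$ and $(i,p)$ give a window from $o_v$ to $z_p$.

The first source shows that there are at most $2C$ minimal mixed nodes. So fewer than $2C$ nodes have two mixed children.

Now count the mixed nodes $p$ that have a child of a different color. One may be the root. At most $2C$ have height one, and at most $4C$ have a mixed sibling.

Each remaining $p$ has a window of the second kind, starting in its own block and ending in its parent's block. Only blocks of unmixed nodes lie between these two blocks. If these nodes $p$ are sorted by block, every second one therefore gives a family of disjoint windows. So there are at most $4C$ of them.

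In total, at most $2(10C+1)$ changes have a mixed upper end.

Finally, an unmixed non-leaf node has positive demand, supplied by leaves below it. It has their color unless it is the exit of $P$. Every change with an unmixed upper end is therefore incident to that exit, and there are at most three such changes.

The number of changes is at most $20C+5\le N$, contradicting Step 3.

**Step 5: Positive capacities.** Every $C$-spanner thus has throughput below $|f|$, and there are finitely many spanners. Giving the additional links capacity $\delta$ raises any throughput by at most $m\delta$. For sufficiently small $\delta>0$, every $C$-spanner still has throughput below $|f|\le\tau^*$. ∎
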